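# Near-Fairness and Brownian Limits for Continuous Double Auctions with Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair call auction trades the most competitive orders and no others. A continuous double auction matches each order on arrival and can be far from fair. We study continuous auctions without cancellations, with integer order quantities at most $q$. For any $n$ orders arriving in uniformly random order, we show that the outcome differs from a fair matching of the same volume by $O_q(\sqrt n)$ units in expectation. This rate is optimal. If prices are drawn independently from one law for each side, the long-run volume is given by Luckock's formula for every sequence of sides and quantities whose averages converge to positive constants. For independent, identically distributed orders satisfying a regularity condition, we show that the steady-state depth of the book near each of two cut-off prices scales to $\sup_{t\ge0}(W_t-\theta t)$, where $W$ is a Brownian motion. For these flows, this proves a conjecture of Formentin and Swart and extends it to multiple quantities. We deduce that the auction restricted to the interval between the cut-off prices is transient.

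**Keywords:** Continuous Double Auction, Fairness, Stigler–Luckock Model, Scaling Limit

## 1 Introduction

Exchanges match buyers with sellers in two ways. A call auction collects orders and clears them together. A continuous double auction matches each order when it arrives. Natarajan, Sarswat and Singh [10] developed the theory of call auctions with multiple quantity orders. Its central notion is fairness, and its uniqueness theorem says that the volume of a fair matching determines how much each order trades. They named continuous auctions as the next case to be understood.

The rules of the continuous auction have since been specified [4]. These rules describe one step at a time, and it is hard to see from them who will have traded by the end of the day. In this paper we answer that question for random arrivals, bounded quantities and no cancellations. Up to an error of order $\sqrt n$, a single number again determines the outcome. We compute this number when prices are independent of quantities, and we find the limiting shape of the error for regular order flows.

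Section 2 gives the background and Section 3 states our contributions. Section 4 sets up the model. Sections 5 and 6 treat fairness and volume. Section 7 finds the shape of the book, and Section 8 proves transience. Section 9 discusses related work and future directions. One proof is placed in the appendix.

## 2 Background

A buy order (*bid*) and a sell order (*ask*) are *matchable* if the bid's limit price is at least the ask's. Higher bids and lower asks are more *competitive*, and earlier orders win ties. For a matching $M$, let $Q(M)$ be its volume and $Q(\omega,M)$ the quantity traded by the order $\omega$. We use the following from [10].

- **Fair:** A matching is fair if, whenever an order trades, every more competitive order on its side is completely filled.
- **Existence:** For every matching there is a fair matching of the same volume [10, Theorem 15].
- **Uniqueness:** Fair matchings of equal volume give each order the same traded quantity [10, Theorem 22].

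The classical random model of a continuous auction is due to Stigler [12] and Luckock [8]. Its orders are independent and identically distributed (i.i.d.) and have unit quantity. Assuming stationarity, Luckock computed the volume and two cut-off prices $x<y$. In the long run, bids below $x$ and asks above $y$ do not trade, and the other orders do. Kelly and Yudovina [6] proved this for price densities bounded above and below. They point out that the derivation of their equations relies on unit quantities.

Swart [13] studied the auction restricted to a price interval. His criterion shows that on $(x,y)$ it is not positive recurrent, but does not decide between null recurrence and transience. Formentin and Swart [3] found a Brownian limit shape for a one-sided priority queue near its cut-off. They conjectured that the steady state of the Stigler–Luckock model has the same shape.

## 3 Our Contributions

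Throughout, quantities are integers at most $q$ and orders are never cancelled.

- **Fairness:** For every list of $n$ orders arriving in uniformly random order, the expected distance from a fair matching is $O_q(\sqrt n)$ (Theorem 7). Nothing is assumed about the prices or their relation to the quantities.
- **Volume:** Suppose prices are drawn independently from one law for each side, and the average quantity on each side converges to a positive constant. Then Luckock's formula holds, even if an adversary who sees the book chooses the sides and quantities (Theorem 9).
- **Limit shape:** For regular i.i.d. flows (Definition 11), the volume satisfies a central limit theorem, and every steady state has the shape conjectured in [3] (Theorem 13). Quantities may depend on prices.
- **Transience:** For regular flows, the auction restricted to $(x,y)$ is transient (Theorem 18).

## 4 Modeling Continuous Double Auctions

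**Definition 1** (Order, book). An order has a side, a quantity in $\{1,\dots,q\}$ and a price in $[0,1]$. We view an order of quantity $k$ as $k$ *units*. A *book* $X=(B,A)$ is a collection of bid units and ask units in which every bid is priced below every ask. We write $A(z)$ for the number of ask units priced at most $z$, and $B(z)$ for the number of bid units priced at least $z$. The totals are $|A|$ and $|B|$.

**Definition 2** (Continuous auction). An arriving order trades with the matchable units of the book in order of competitiveness, until it is filled or none is left. Its remainder joins the book. After $t$ orders the book is $X_t=(B_t,A_t)$ and the total volume is $V_t$. The book starts empty unless stated otherwise.

Let $V(s,t)$ be the volume that orders $s+1,\dots,t$ would trade starting from an empty book. Among these orders, let $a_z(s,t)$ be the ask quantity priced at most $z$, and $b_z(s,t)$ the bid quantity priced at least $z$.

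*Ties.* We may replace a price by a short interval, with its asks in the left half and its bids in the right half. This changes neither matchability nor the quantity traded on each side at each original price. So we may assume that lists have distinct prices and that price laws have no atoms.

### 4.1 Heights

The *heights* of the auction are the numbers
$$V,\qquad G(z)=V+A(z),\qquad H(z)=V+B(z).$$
A bid of quantity $k$ and price $p$ changes them to
$$V'=\min\{V+k,\,G(p)\},\quad G'(z)=\max\{G(z),V'\},\quad H'(z)=\max\{H(z)+k\mathbf 1_{p\ge z},\,V'\}.\tag{1}$$
The first two formulas say that the bid takes the $\min\{k,A(p)\}$ lowest asks. For $z\le p$, each of its units adds one to either $V$ or $B(z)$. For $z>p$, either $B(z)=0$, or the bid finds no matchable ask and $V'=V$. This gives the third formula. Asks act symmetrically, and we omit symmetric statements from now on.

**Lemma 3.**

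(a) Inserting an order of quantity $k$ raises every later height by between $0$ and $k$. Making an order's price more competitive lowers no height. From any initial book, $V_t-V_s\ge V(s,t)$.

(b) For every price $z$,
$$A_t(z)=\max\Big\{A_0(z)+a_z(0,t)-V_t,\ \max_{0\le s\le t}\big[a_z(s,t)-(V_t-V_s)\big]\Big\}.\tag{2}$$

(c) Up to time $t$, the asks priced above $z$ trade the quantity $\max_{s\le t}\big(V_s-a_z(0,s)-A_0(z)\big)^+$.

*Proof.* The update (1) is monotone in the heights and in $p$, commutes with adding a constant to all heights, and raises each height by between $0$ and $k$. Also, all heights at time $s$ are at least $V_s$. This proves (a). For (b), iterate $G_t(z)=\max\{G_{t-1}(z)+a_z(t-1,t),V_t\}$. The quantity in (c) equals $V_t-[A_0(z)+a_z(0,t)-A_t(z)]$, and we substitute (2). $\square$

### 4.2 Adding a Dealer

**Definition 4** (Dealer auction). For $x<y$, the *dealer auction on $(x,y)$* is the continuous auction with a standing bid at $x$ and a standing ask at $y$, both of unlimited quantity. Bids below $x$ and asks above $y$ can never trade and are discarded. The book consists of the units priced in $(x,y)$. It may be infinite, provided $A(z)$ and $B(z)$ are finite for $x<z<y$.

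*Description.* For unit quantities, this book is Swart's restricted model [13]. Its heights are $V$, $G(z)$ for $z<y$, and $H(z)$ for $z>x$. They obey (1), except that $V'=V+k$ for a bid priced at least $y$ or an ask priced at most $x$. Hence Lemma 3 holds for them too. We call such an order a *miss* if the ordinary auction does not fill it completely on arrival.

Start the dealer auction empty at time $s$. Let $V^d(s,t)$ be its volume at time $t$, and let $T(s,t)=V^d(s,t)+\max\{|A|,|B|\}$ be its largest height at that time.

**Lemma 5.** Let $V_t$ be the volume of the ordinary auction.

(a) $V(s,t)\le V^d(s,t)\le T(s,t)$, and $T(s,t)\le T(s,u)+T(u,t)$ for $s\le u\le t$.

(b) If orders $s+1,\dots,t$ include $j$ misses, then $V^d(s,t)\le V_t-V_s+qj$.

(c) If they include no miss, then $T(s,t)\le\max_{s\le u\le t}\big[V_u-V_s+\max\{a_y(u,t),b_x(u,t)\}\big]$.

*Proof.* The dealer update dominates the ordinary one, and all dealer heights at time $u$ are at most $T(s,u)$. Monotonicity gives (a). Applied to the heights of the ordinary auction, the two updates coincide except at a miss, where they differ by at most $q$. This gives (b). Part (c) follows from (b) and from (2) for the dealer auction. $\square$

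## 5 Fairness under Random Arrivals

**Definition 6** (Unfairness). For a matching $M$, let
$$\mathsf{Unf}(M)=\sum_\omega|Q(\omega,M)-Q(\omega,M^*)|,$$
where $M^*$ is a fair matching of the same volume. This is well defined by the theorems quoted in Section 2.

In this section, constants $C$ depend only on $q$.

**Theorem 7.** Let any $n$ orders with quantities at most $q$ arrive in uniformly random order, with arrival times as timestamps. Let $M$ be the matching produced by the continuous auction. Then
$$\mathbb E\,\mathsf{Unf}(M)\le C\sqrt n.$$
Moreover, $\mathbb E\max_{t\le n}|V_t-vt|\le C\sqrt n$ for a number $v$ determined by the orders.

*Remark.* Take $n/3$ asks at price $0$, $n/3$ asks at price $1$ and $n/3$ bids at price $1$, all of unit quantity. The fair matching uses only the cheap asks. If they arrive last, the unfairness is $2n/3$. In random order, with probability bounded away from zero, the bids outnumber the cheap asks by order $\sqrt n$ at time $\lfloor n/2\rfloor$. By Lemma 3(c), the rate $\sqrt n$ cannot be improved.

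The proof rests on a lemma about i.i.d. orders. For these, put $D(z)=\mathbb E\,b_z(0,1)$ and $S(z)=\mathbb E\,a_z(0,1)$. By Lemma 3(a), $\mathbb EV_n$ is superadditive, so
$$v=\lim_n \mathbb EV_n/n=\sup_n \mathbb EV_n/n$$
exists, and $v\le\min\{D(0),S(1)\}$. Replacing one order changes each height by at most $q$. McDiarmid's inequality [9] says that a function $f$ of $n$ independent orders with this property satisfies
$$\mathbb P(|f-\mathbb Ef|\ge u)\le 2e^{-2u^2/(nq^2)}.\tag{3}$$

**Lemma 8.** For i.i.d. orders with any law,

(a) $vn-C\sqrt n\le \mathbb EV_n\le vn$;

(b) $\mathbb E\max_{0\le s\le t\le n}[v(t-s)-V(s,t)]\le C\sqrt n$ and $\mathbb E\max_{t\le n}|V_t-vt|\le C\sqrt n$.

We derive the theorem first and then prove the lemma.

*Proof of Theorem 7.* On each side, the auction fills orders of equal price in time order. This includes trades on arrival, since an order cannot trade on arrival while another of its side and price is in the book. Thus $\mathsf{Unf}(M)$ depends only on the totals traded at each price, and breaking ties cannot decrease it. Assume that prices are distinct.

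Sample $n$ orders from the list with replacement, and let $v$ belong to this i.i.d. law. Fix a side and a quantity. Among orders of this type, let $\Delta$ be the largest difference, over all prices, between the numbers of sampled and listed orders at least as competitive as that price. The Dvoretzky–Kiefer–Wolfowitz inequality [1] gives $\mathbb E\Delta\le C\sqrt n$. Pair the $(i+\Delta)$-th best sampled order with the $i$-th best listed order, which is at least as competitive.

Do this for all types, complete the pairing arbitrarily, and shuffle the pairs uniformly. This couples the i.i.d. flow with the randomly ordered list. By Lemma 3(a), the list's volume is at all times at least the sample's volume minus $q\sum\Delta$. Exchanging the roles gives a coupling with the reverse inequality. Lemma 8(b) now yields the second claim.

Choose $y$ so that the listed asks priced at most $y$ have total quantity within $q$ of $vn$. The maximal inequality for sampling without replacement [11] gives $\mathbb E\max_t|a_y(0,t)-vt|\le C\sqrt n$. So $\delta=\max_t|V_t-a_y(0,t)|$ has mean at most $C\sqrt n$, and $A_n(y)\le2\delta$ by (2).

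Consider the allocation that fills exactly the asks priced at most $y$. On the asks, its $\ell_1$ distance from $M$ is $2A_n(y)+V_n-a_y(0,n)\le5\delta$. Its distance from $M^*$ is at most $\delta$. The bids are symmetric. $\square$

*Proof of Lemma 8.* (a) Put $\ell(n)=vn-\mathbb EV_n\ge0$ and $\Delta=20q\sqrt n$. It suffices to show, for $n\ge2$, that
$$\ell(n)\le27\Delta+\max_{j\le n/2}\ell(j).\tag{4}$$
Let $r=v-20\Delta/n$. If $r\le0$, then (4) is clear. Otherwise choose $x,y$ with $D(x)=S(y)=r$, and put $\Xi_s=\max_{s\le t\le n}(V_t-rt)$.

If $\mathbb E\,\Xi_n\ge-3\Delta$, then (4) is again clear. This covers the case $x\ge y$, where $V_n\ge\min\{a_y(0,n),b_x(0,n)\}$. So assume $x<y$ and $\mathbb E\,\Xi_n<-3\Delta$. Since $\Xi_0\ge0$ and $\Xi_s-\Xi_{s+1}\le q$, some $s$ has $-4\Delta\le\mathbb E\,\Xi_s\le-3\Delta$.

Let $\tau$ be the first $t\in[s,n]$ with $V_t-rt\ge-5\Delta$, or $n$ if there is none. This is a stopping time. Let $m=\lfloor n/2\rfloor$. Lemma 5(a) gives $\mathbb EV_{jm}\le j\,\mathbb ET(0,m)$ for all $j$, so $\mathbb ET(0,m)\ge vm$. By (3) and Kolmogorov's maximal inequality, the following hold together with positive probability:

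- $a_y(0,t)$ and $b_x(0,t)$ are within $\Delta$ of $rt$ for all $t\le n$;
- $-5\Delta\le\Xi_s\le-2\Delta$;
- $T(\tau,\tau+m)\ge vm-\Delta$;
- $V(\tau,n)\ge v(n-\tau)-\ell(n-\tau)-\Delta$ and $V_n\le\mathbb EV_n+\Delta$.

Fix such an outcome. For $\tau\le t\le n$ we have $A_t(y)\ge a_y(0,t)-V_t\ge\Delta\ge q$, and likewise $B_t(x)\ge q$. So orders $\tau+1,\dots,n$ include no miss. Also $V_t-V_\tau\le r(t-\tau)+3\Delta$ in this range.

If $\tau+m\le n$, Lemma 5(c) gives $T(\tau,\tau+m)\le rm+5\Delta$. Then $(v-r)m\le6\Delta$, which is false because $m\ge n/3$. Hence $n-\tau<m$. Now (4) follows from $V_n\ge V_\tau+V(\tau,n)$ and $V_\tau\ge r\tau-5\Delta$.

(b) Call $v(t-s)-V(s,t)$ the deficit of the interval $(s,t]$. Deficits are subadditive, and every interval is a disjoint union of dyadic intervals, at most two of each length. By (a) and (3), the largest positive deficit among the dyadic intervals of length $2^i$ has mean at most $C2^{i/2}\sqrt{1+\log(n/2^i)}$. Summing over $i$ gives the first bound. The second follows from it, from (a) and (3), and from $V_t\le V_n-V(t,n)$. $\square$

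## 6 The Volume of Trade

We say that a flow has *independent prices* if it is generated as follows. The side and quantity of each order are chosen first, in any way that may depend on the past. The price is then drawn, independently of everything so far, from a fixed law $\pi_b$ for bids or $\pi_a$ for asks. We require that $b_0(0,t)/t$ and $a_1(0,t)/t$ converge almost surely to constants $\lambda_b,\lambda_a>0$.

After removing atoms, put $D(z)=\lambda_b\pi_b[z,1]$ and $S(z)=\lambda_a\pi_a[0,z]$. Define
$$\mathcal U=\{(i,j): D(z)<i\text{ and }S(z)<j\text{ for some }z\},$$
$$\Psi(r)=r^2\iint_{\mathcal U\cap(0,r]^2}\frac{di\,dj}{i^2j^2},\qquad \Lambda=\sup\{r\ge0:\Psi(r)\le1\}.$$

*Description.* The set $\mathcal U$ consists of the pairs of ranks at which a bid and an ask are not matchable. The volume of the uniform price call auction is the largest $r$ with $\Psi(r)=0$. The number $\Lambda$ is Luckock's volume [8, 13], written in a form that needs no regularity. For $D(z)=1-z$ and $S(z)=z$, the uniform matching trades $1/2$ and the maximum matching trades $1$, while $\Lambda\approx0.782$.

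**Theorem 9.** For every flow with independent prices, $V_t/t\to\Lambda$ almost surely.

In particular, this identifies $v$ in Theorem 7 whenever quantity and price are independent on each side of the list. We need the following lemma.

**Lemma 10.** Let $x<y$ satisfy $D(x)=S(y)=r$, $S(x)>0$ and $D(y)>0$. There is a number $\kappa$ such that $\kappa-r$ has the sign of $1-\Psi(r)$ and, almost surely and uniformly in $0\le s\le t$,
$$V^d(s,t)\le\kappa(t-s)+o(t),\qquad T(s,t)\ge\kappa(t-s)-o(t).$$

*Proof of Theorem 9.* By Azuma's inequality, $a_z(0,t)/t\to S(z)$ and $b_z(0,t)/t\to D(z)$ almost surely. Let $x_0$ be the largest zero of $S$ and $y_0$ the smallest zero of $D$. Put
$$r_0=\max_z\min\{D(z),S(z)\},\qquad r_1=\min\{D(x_0),S(y_0)\}.$$
We always have $V_t\ge\min\{a_z(0,t),b_z(0,t)\}$, and bids below $x_0$ and asks above $y_0$ never trade. So all limit points of $V_t/t$ lie in $[r_0,r_1]$.

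Also $\Psi(r_0)=0$ and $\Psi=\infty$ beyond $r_1$, so $\Lambda\in[r_0,r_1]$. Since $\Psi(r)/r^2$ is nondecreasing, $\Psi<1$ below $\Lambda$ and $\Psi>1$ above it. Every $r\in(r_0,r_1)$ has prices $x,y$ as in Lemma 10.

If $\Lambda<r<r_1$, the lemma gives $\limsup V_t/t\le\kappa<r$.

Suppose $r_0<r<\Lambda$. Let $s-1$ be the last time before $t$ at which $A(y)<q$ or $B(x)<q$, say the former. In steps $s+1,\dots,t$ there is no miss and no ask above $y$ trades. Thus $V_u-V_s\le2q+a_y(s,u)$ for $s\le u\le t$, and Lemma 5(c) gives $T(s,t)\le r(t-s)+o(t)$. As $\kappa>r$, we get $t-s=o(t)$. Therefore $V_t\ge a_y(0,s-1)-q=rt-o(t)$. $\square$

*Proof of Lemma 10.* We use a linear functional of the book, of the kind introduced by Swart [13] for unit quantities. On $[x,y]$ define
$$w_a(z)=c\int_z^y\frac1S\,d\Big(\frac1D\Big),\qquad w_b(z)=-c\int_x^z\frac1D\,d\Big(\frac1S\Big).$$
By the product rule, $w_a+w_b+c/(DS)$ is constant. Choose $c>0$ to make it $1$.

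Let $\Pi$ be the sum of $w_a$ over the ask units of the book and $w_b$ over the bid units. Both functions are nonnegative, $w_a$ is nonincreasing and $w_b$ is nondecreasing. Evaluating them at a price that separates the bids from the asks gives $0\le\Pi\le\max\{|A|,|B|\}$.

Consider the $j$-th unit of an arriving bid with price $p$. Let $\alpha\le y$ be the price of the $j$-th best ask unit before the arrival, counting the dealer. The unit trades if $p\ge\alpha$, and joins the book if $x<p<\alpha$. Its expected contribution to $V^d+\Pi$ is therefore $f(\alpha)/\lambda_b$, where
$$f(\alpha)=D(\alpha)(1-w_a(\alpha))-\int_x^\alpha w_b\,dD.$$
Now $df=(1-w_a-w_b)\,dD-D\,dw_a=0$, so $f\equiv f(x)=c/S(x)$. Every bid unit thus has the same expected contribution, whatever the book and the quantity of the order. Similarly, every ask unit contributes $c/(\lambda_aD(y))$.

Put $\kappa=c/S(x)+c/D(y)$. Azuma's inequality, a union bound over $s$ and the Borel–Cantelli lemma give $V^d(s,t)+\Pi=\kappa(t-s)+o(t)$. Both inequalities follow.

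Finally, let $I=\int_x^yS^{-1}\,d(1/D)$. The normalization at $x$ reads $1/c=I+1/(rS(x))$. In the coordinates $(1/i,1/j)$, the integral defining $\Psi$ is an area, and
$$\frac{\Psi(r)}{r^2}=I-\frac1r\Big(\frac1{D(y)}-\frac1r\Big).$$
Eliminating $I$ gives $\kappa=r+c(1-\Psi(r))/r$. $\square$

## 7 The Book near the Cut-off Prices

We return to i.i.d. orders, whose quantities may now depend on their prices.

**Definition 11** (Regular flow). An i.i.d. flow containing both bids and asks is *regular* if

1. for each side and each quantity occurring on that side, the conditional law of the price has no atoms and has support $[0,1]$; and
2. $v<\min\{D(0),S(1)\}$, that is, a positive fraction of each side remains untraded.

**Lemma 12.** Condition 2 holds if the laws in condition 1 have densities bounded between two positive constants. For a regular flow, the prices defined by $D(x)=S(y)=v$ satisfy $0<x<y<1$.

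The proof is in Appendix A. From now on the flow is regular, $x$ and $y$ are these *cut-off prices*, and the dealer auction is on $(x,y)$. A *steady state* is an invariant law of its book. Define $y_n(\theta)$ and $x_n(\theta)$ by
$$S(y_n(\theta))=D(x_n(\theta))=v-\theta/\sqrt n.$$

**Theorem 13.** For every regular flow there is a driftless planar Brownian motion $(W^a,W^b)$, with positive variances and correlation in $(-1,0)$, such that the following limits in law hold jointly for any finitely many $\theta$.

(a) In the ordinary auction, $(V_n-vn)/\sqrt n$ has a nondegenerate normal limit, and for $\theta\in\mathbb R$,
$$\frac{\big(A_n(y_n(\theta)),\,B_n(x_n(\theta))\big)}{\sqrt n}\ \Rightarrow\ \Big(\max_{0\le t\le1}(W^a_t-\theta t),\ \max_{0\le t\le1}(W^b_t-\theta t)\Big).$$

(b) A steady state exists. In every steady state, for $\theta>0$,
$$\frac{\big(A(y_n(\theta)),\,B(x_n(\theta))\big)}{\sqrt n}\ \Rightarrow\ \Big(\sup_{t\ge0}(W^a_t-\theta t),\ \sup_{t\ge0}(W^b_t-\theta t)\Big).$$

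*Remark.* The depths are monotone in $\theta$ and the limits are continuous, so the convergence is also locally uniform. Take $\theta=\sigma^2s$ with $\sigma^2=\operatorname{Var}W^a_1$. The first limit in (b) becomes $\sup_t(W_t-st)$ for a standard Brownian motion $W$. This is the shape conjectured in [3, Section 1.4].

We write $O_P$ and $o_P$ for bounds in probability. By (3) and Lemma 8(a), for $z<y$ we have almost surely
$$a_z(s,t)-V(s,t)\to-\infty\quad\text{as }t\to\infty\text{ or }s\to-\infty.\tag{5}$$

### 7.1 The Influence of One Unit

Let $d_k(z)$ be the probability that an order is a bid of quantity $k$ priced at least $z$. Let $s_k(z)$ be the probability that it is an ask of quantity $k$ priced at most $z$. For a unit $u$ at price $z\in(x,y)$, put
$$\varphi(u)=\prod_k\frac{d_k(y)}{d_k(z)}\ \text{ if $u$ is an ask},\qquad \varphi(u)=\prod_k\frac{s_k(x)}{s_k(z)}\ \text{ if $u$ is a bid}.$$
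The products run over the quantities that occur. By regularity, $\varphi\ge\varphi_0$ for some $\varphi_0>0$.

The *weight* of $u$ is $1-\varphi(u)$, and $\mathsf{wt}(X)$ is the total weight of a book. The weight of an ask decreases to $0$ as its price rises to $y$. The weight of a bid decreases to $0$ as its price falls to $x$.

**Lemma 14.** Run two dealer auctions on the same orders. Call a step a *switch* if they trade different quantities in it.

(a) If the initial books differ by one unit $u$, the books always differ by at most one unit. A switch ever occurs with probability at most $1-\varphi(u)$, and the expected number of switches is at most $1/\varphi_0$. The weight of the extra unit, taken as $0$ if there is none, tends to $0$ almost surely.

(b) If one initial book is the other plus one bid unit and one ask unit, then with probability at least $\varphi_0^2$ there is no switch.

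*Proof.* (a) Let $X'$ be $X$ plus an ask unit at $z$. An arriving ask leaves this difference unchanged. Suppose a bid of quantity $k$ and price $p$ arrives. Let $\alpha\le y$ be the price of the $k$-th best ask unit of $X$, counting the dealer. If $\alpha\le z$ or $p<z$, the difference is again unchanged. Otherwise there are two cases.

- If $p\ge\alpha$, both auctions trade $k$ units and the extra ask moves up to $\alpha$. It disappears if $\alpha=y$.
- If $z\le p<\alpha$, then $X'$ trades one more unit. This is a switch, and the difference becomes an extra bid unit at $p$ in the other book.

Until the first switch, let $\Phi_t$ be the value of $\varphi$ at the extra unit, or $1$ if it has disappeared. Afterwards let $\Phi_t=0$. When $\alpha>z$, bids of quantity $k$ contribute
$$d_k(\alpha)\varphi(\alpha)-d_k(z)\varphi(z)$$
to the expected increment of $\Phi$, where $\varphi$ is evaluated on asks. This is nonnegative because $d_k\varphi$ is nondecreasing. So $\Phi$ is a submartingale with values in $[0,1]$, and the probability of no switch is at least $\Phi_0=\varphi(u)$. Restarting at each switch bounds their number by a geometric variable.

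After the last switch, an extra ask only moves up. For each $z'<y$, both books have $A_t(z')=0$ infinitely often, since otherwise (5) would make $A_t(z')$ negative. So the extra ask passes every $z'<y$, and its weight tends to $0$.

(b) Before the first switch, each order affects only one of the two extra units. Hence the product of their two processes $\Phi$ is a submartingale. $\square$

Let $V^X_t$ be the volume of the dealer auction started from $X$. For finite $X$, define
$$F(X)=\mathbb E\lim_{t\to\infty}(V^X_t-V^\emptyset_t).$$
Build $X$ one unit at a time. Each unit raises every later volume by $0$ or $1$, and only if it causes a switch. So the limit exists, and
$$0\le F(X)\le\mathbb E\sup_t|V^X_t-V^\emptyset_t|\le\mathsf{wt}(X).\tag{6}$$
Adding a bid unit and an ask unit together also raises every height by at most $1$. Building $X$ in such pairs, followed by any leftover units, gives
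$$F(X)\le(1-\varphi_0^2)\max\{|A|,|B|\}.\tag{7}$$

For $x<x'<y'<y$, say that two books *agree inside $(x',y')$* if they have the same asks priced at most $y'$ and the same bids priced at least $x'$. Such books trade equal quantities and keep agreeing until a bid in $(y',y)$ or an ask in $(x,x')$ arrives.

**Lemma 15.** Index the orders by $\mathbb Z$, and let $X^{(m)}_t$ be the book of the dealer auction started empty at time $-m$. Almost surely there is a book $X^*_t$ that agrees with $X_t^{(m)}$ inside any given $(x',y')$ for all large $m$. Its law is a steady state.

*Proof.* Let $p_j$ be the probability that the auctions started empty at times $-1$ and $0$ switch at step $j$. Their books at time $0$ differ by at most $q$ units, so $\sum_{j\ge1}p_j\le q/\varphi_0$. The auctions started at $-m-1$ and $-m$ switch at step $t$ with probability $p_{t+m}$. By Borel–Cantelli, the quantity traded at each step is eventually constant in $m$.

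Apply (2) from time $-m$. For $z\le y'$, its term with index $s$ is at most $a_{y'}(s,t)-V(s,t)$. By (5), only finitely many indices matter, uniformly in $m$ and $z$. So the asks priced at most $y'$ are eventually constant, and the same holds for bids. The limit obeys the update rule, depends only on past orders, and commutes with time shifts. $\square$

### 7.2 An Invariance Principle

**Lemma 16.**

(a) The number of misses among the first $n$ orders is $o_P(\sqrt n)$.

(b) Start the dealer auction from a book of $O(\sqrt n)$ units. For fixed $K$, the maximum of $\mathsf{wt}(X_t)$ over $n^{3/4}\le t\le Kn$ is $o_P(\sqrt n)$. From the empty book, this holds over all $t\le Kn$.

*Proof.* (a) Fix $y'\in(y,1)$. Since $S(y')>v$, almost surely $A_t(y')\ge q$ at all but finitely many times. At a time with $A_t(y')\ge q$, a bid of quantity $k$ can miss only if $A_t(y)<k$. In that case such a miss has probability at most $d_k(y)-d_k(y')$. In the same state, with probability $d_k(y')$, a bid of quantity $k$ priced at least $y'$ arrives and trades with an ask above $y$.

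By Lemmas 3(c) and 8(b), the asks above $y$ trade an expected quantity of at most $C\sqrt n$. So the expected number of these misses is at most
$$C\sqrt n\,\max_k\frac{d_k(y)-d_k(y')}{d_k(y')}.$$
Let $y'\downarrow y$.

(b) By (2) and Lemma 8(b), $\max_{t\le Kn}(|A_t|+|B_t|)=O_P(\sqrt n)$. Fix $y'<y$ and put $g=v-S(y')>0$. By (3) and Lemma 8(a), with probability tending to $1$,
$$a_{y'}(s,t)-V(s,t)\le-g(t-s)+C\sqrt{(t-s)\log n}\quad\text{for all }0\le s\le t\le Kn.$$
Then (2) gives $A_t(y')=O(\log n)$ in the stated range. The other asks have arbitrarily small weight when $y'$ is close to $y$. $\square$

**Lemma 17.**

(a) In the dealer auction started from a finite book, put $M_t=V_t+F(X_t)-F(X_0)$. Then $M_t-vt$ is a martingale with bounded increments.

(b) The process
$$n^{-1/2}\big(a_y(0,j)-V_j,\ b_x(0,j)-V_j,\ V_j-vj\big),\qquad j=\lfloor nt\rfloor,$$
converges in law, locally uniformly in $t$, to a driftless Brownian motion $(W^a,W^b,W^V)$. This holds for the ordinary auction. It also holds for dealer auctions whose initial books are finite, independent of the orders, and of weight $o_P(\sqrt n)$.

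(c) All three variances are positive, and the correlation of $W^a$ and $W^b$ lies in $(-1,0)$.

*Proof.* (a) Let $f_t(X)=\mathbb E(V_t^X-V_t^\emptyset)$. Conditioning on the first order gives
$$f_{t+1}(X)=\mathbb E\big[V_1^X+f_t(X_1)\big]-\mathbb E\big(V^\emptyset_{t+1}-V^\emptyset_t\big).$$
As $f_t\to F$, the last expectation converges. Its limit is $v$ by Lemmas 5 and 16(a). This is the martingale property.

Suppose an order $\omega$ of quantity $k$ trades $e$ units and turns $X$ into $X\omega$. The increment of $M$ is
$$\xi(X,\omega)=e+\mathbb E\lim_t\big(V_t^{X\omega}-V_t^X\big).$$
It lies in $[0,k]$ by Lemma 3(a). By Lemma 14, the formula also makes sense for infinite $X$.

(b) We first show that $\xi(X_0^{(m)},\omega)\to\xi(X_0^*,\omega)$. Process $\omega$ one unit at a time. It then suffices to prove the following. If $X$ and $X'$ differ by at most one unit, the value $\mathbb E\lim(V^{X'}-V^X)$ is nearly the same for every such pair that agrees with them inside a wide enough $(x',y')$.

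Given $\varepsilon>0$, use Lemma 14(a) to choose $L$ so that the extra unit at time $L$ has expected weight at most $\varepsilon$. Choose $x',y'$ so that asks above $y'$ and bids below $x'$ have weight at most $\varepsilon$, and so that agreement survives $L$ steps with probability at least $1-\varepsilon$. When it survives, both pairs trade the same quantities up to time $L$. The extra unit of the new pair is then either that of the old pair or of weight at most $\varepsilon$. By Lemma 14(a), the two values differ by $O(\varepsilon)$.

By shift invariance, the $t$-th increment of $M$ from the empty book therefore differs from $\xi(X^*_{t-1},\omega_t)$ by a quantity tending to $0$ in $L^1$. The sequence $(X^*_{t-1},\omega_t)$ is stationary and ergodic, being a shift-covariant function of i.i.d. orders. Consider the martingale
$$\big(a_y(0,t)-M_t,\ b_x(0,t)-M_t,\ M_t-vt\big).$$
Its increments are bounded. By the ergodic theorem, the time averages of their pairwise products converge in probability to their stationary means. These two facts imply convergence to a Brownian motion with those means as covariances [2, Theorem 7.1.4].

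By (6) and Lemma 16(b), we may replace $M$ by $V$. Other initial books are covered by (6). The ordinary auction is covered by Lemmas 5 and 16(a).

(c) The first two coordinates of the martingale change by $(-\xi,k-\xi)$ for a bid above $x$, by $(k-\xi,-\xi)$ for an ask below $y$, and not at all otherwise. The product of the two changes is never positive.

In the stationary auction, with positive probability, a bid arrives at a price $p$ just above $x$ and trades nothing. Its units have small weight, so $\xi<k/2$. Also $\xi>0$. To see this, choose an interval in $(x,p)$ containing no bid of the book. A long enough run of asks priced in that interval fills all bids above it, so one extra bid unit at $p$ produces one extra trade. With probability at least $\varphi_0$, no switch follows.

Hence the covariance is strictly negative. These increments have their second coordinate larger in absolute value, and the symmetric increments for asks have their first coordinate larger. So the covariance matrix of $(W^a,W^b)$ is nonsingular. Finally, discarded orders have $\xi=0\ne v$, so $W^V$ has positive variance. $\square$

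### 7.3 Proof of Theorem 13

Let $z=y_n(\theta)$. The ask quantity priced between $z$ and $y$ among $Kn$ orders has variance $O(\sqrt n)$. So, uniformly on any time range of length $Kn$,
$$a_z(s,t)=a_y(s,t)-\theta(t-s)/\sqrt n+o_P(\sqrt n).\tag{8}$$
Part (a) follows from (2), (8), Lemma 17 and time reversal of Brownian motion.

For (b), existence is Lemma 15. Take any steady state and the corresponding stationary auction on $\mathbb Z$. Apply (2) from time $-m$. Its first term tends to $-\infty$ in probability, by (5) and the stationarity of $A_{-m}(z)$. Hence
$$A_0(z)=\sup_{s\le0}\big[a_z(s,0)-(V_0-V_s)\big].\tag{9}$$

*Step 1: the distant past is negligible.* For $|s|\le m$, the term with index $s$ is at most $\Gamma_m-\theta|s|/\sqrt n$, where
$$\Gamma_m=\max_{-m\le s\le0}\big[a_z(s,0)-S(z)|s|+v|s|-V(s,0)\big].$$
By Doob's inequality and Lemma 8(b), $\mathbb E\Gamma_m\le C\sqrt m$. Apply Markov's inequality on each range $2^jKn\le|s|\le2^{j+1}Kn$. The probability that some term with $|s|\ge Kn$ is nonnegative is then at most $C/(\theta\sqrt K)$. In particular, $A_0(z)=O_P(\sqrt n)$.

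*Step 2: Lemma 17(b) holds for the stationary auction.* Let $\tilde X$ keep only the best $\lceil L\sqrt n\rceil$ units on each side of $X_0$. Only finitely many asks of $X_0$ lie below any $y'<y$, and similarly for bids. So $\mathsf{wt}(\tilde X)=o_P(\sqrt n)$, and Lemma 17(b) applies from $\tilde X$.

The auctions from $X_0$ and $\tilde X$ trade equal quantities as long as $q$ retained units remain on each truncated side. By Lemma 3(c) with $z=y_n(1)$, the number of retained asks traded by time $Kn$ is at most
$$A_0(z)+\max_{s\le Kn}\big(V^{\tilde X}_s-a_z(0,s)\big).$$
By (6), replacing $V^{\tilde X}$ with $V^\emptyset$ changes this by $o_P(\sqrt n)$. The resulting expression is $O_P(\sqrt n)$ and does not involve $L$. So the two auctions trade equal quantities up to time $Kn$ with probability tending to $1$, as $n\to\infty$ and then $L\to\infty$.

By stationarity, Step 2 applies on $[-Kn,0]$. Substitute (8) into (9), reverse time, and let $K\to\infty$ using Step 1. $\square$

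## 8 Transience Theorem

By (2) and Lemma 17, each side of the book scales to a reflected Brownian motion, which is recurrent. The negative correlation prevents the two sides from being small together.

**Theorem 18.** For a regular flow, the dealer auction on $(x,y)$ started from any finite book satisfies $|A_t|+|B_t|\to\infty$ almost surely.

*Proof.* Put $R=\max\{|A|,|B|\}$ and $Y=(|A|-F,\ |B|-F)$. Let $Y^+$ be the coordinatewise positive part of $Y$. By (7), its larger coordinate lies between $\varphi_0^2R$ and $R$. The increments of $Y$ are bounded.

*Step 1: large books follow a reflected Brownian motion.* Take initial books with $R_0\to\infty$ and $Y_0^+/R_0\to\zeta$, so that $\zeta\ne0$. Put $n=R_0^2$ and $Z_t=(a_y(0,t)-M_t,\ b_x(0,t)-M_t)$. In each coordinate, (2) reads
$$Y_t=\max\Big\{Y_0+Z_t,\ \max_{s\le t}\big[Z_t-Z_s-F(X_s)\big]\Big\}.$$
Up to time $t_0=\lceil n^{3/4}\rceil$, the martingale $Z$ is $o_P(\sqrt n)$, and $F\ge0$. From $t_0$ to $Kn$, both $\mathsf{wt}$ and $F$ are $o_P(\sqrt n)$ by Lemma 16(b). Apply Lemma 17(b) from time $t_0$. We find that $Y^+_{\lfloor nt\rfloor}/\sqrt n$ converges to the process $U$ with coordinates
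$$U^i_t=\max\Big\{\zeta_i+W^i_t,\ \max_{s\le t}(W^i_t-W^i_s)\Big\},\qquad i=a,b.$$

*Step 2: a harmonic function.* Let $\rho\in(-1,0)$ be the correlation of $W^a$ and $W^b$. A linear map makes this Brownian motion standard and takes the quadrant to the wedge $|\arg w|\le\beta/2$ in $\mathbb C$, where $\beta=\arccos(-\rho)<\pi/2$. On each side of the wedge, $U$ is reflected parallel to the other side. Following Varadhan and Williams [14], put
$$h(w)=\operatorname{Re}w^{-\gamma},\qquad\gamma=\pi/\beta-2>0.$$
Since $\gamma\beta/2<\pi/2$, the function $h$ is comparable to $|w|^{-\gamma}$ on the wedge. On either side, its derivative in the direction of reflection is a multiple of $\cos((\gamma+2)\beta/2)=0$.

View $h$ as a function on the quadrant. By Itô's formula, $h(U)$ is a continuous local martingale away from the origin. Its quadratic variation grows at a rate bounded below on compact sets avoiding the origin. So $h(U)$ halves before it doubles with probability $2/3$, and it crosses each of the two levels as soon as it reaches it.

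*Step 3: escape.* By Steps 1 and 2 and a subsequence argument, from every sufficiently large book $h(Y^+)$ halves before it doubles with probability at least $0.6$. When it doubles, it grows by a factor of at most $2.1$, because $Y$ has bounded increments.

One of the two events always occurs, since $R$ is almost surely unbounded. Indeed, from any book of bounded size, a long enough run of bids priced in $(x,y)$ makes the book large.

Now $0.4\log2.1<0.6\log2$. So along these successive stopping times, and while the book stays large, $\log h(Y^+)$ is dominated by a random walk with negative drift. From a large enough book, $R\to\infty$ therefore has probability at least $1/2$. Such a book is reached almost surely from every finite book. Lévy's zero–one law completes the proof. $\square$

## 9 Related Works and Future Direction

The notions of fairness and uniqueness used here are those of Natarajan, Sarswat and Singh [10]. Garg and Sarswat [4] showed that three properties characterize the continuous auction step by step. Theorem 7 connects the two settings for random arrival orders.

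The closest probabilistic works are those of Luckock [8], Kelly and Yudovina [6], and Swart [13], all for unit quantities. Unlimited standing orders, comparison lemmas, and the fact that a one-order difference remains a one-order difference appear in [6]. Lemma 14 adds a bound on how often that difference changes side. Linear functionals of the book come from [13], and Lemma 10 applies them to the units of a large order separately. Formentin and Swart [3] derived their limit shape from a supremum formula like (9), in a model where service is a Poisson process. Here the service depends on the book, and the main work is Lemma 17. Lemma 15 follows the backward scheme of Loynes [7], and the correction $F$ follows Gordin's martingale method [5].

Our proofs have not been machine-checked. Lemmas 3 and 5 are deterministic and could be added to the formalization of [4]. Cancellations break the recursion (1), and extending the results to them is a natural next step. We also do not know a formula for $v$ when quantities depend on prices.

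## References

1. A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27, 1956.
2. S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
3. M. Formentin and J. M. Swart. The limiting shape of a full mailbox. *ALEA* 13, 2016. arXiv:1511.04261.
4. M. Garg and S. Sarswat. The design and regulation of exchanges: a formal approach. *FSTTCS*, 2022. arXiv:2210.05447.
5. M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 1969.
6. F. Kelly and E. Yudovina. A Markov model of a limit order book: thresholds, recurrence, and trading strategies. *Math. Oper. Res.* 43, 2018. arXiv:1504.00579.
7. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 1962.
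8. H. Luckock. A steady-state model of the continuous double auction. *Quant. Finance* 3, 2003.
9. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
10. R. Natarajan, S. Sarswat and A. K. Singh. Verified double sided auctions for financial markets. *ITP*, 2021.
11. R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 1974.
12. G. J. Stigler. Public regulation of the securities markets. *J. Business* 37, 1964.
13. J. M. Swart. Rigorous results for the Stigler–Luckock model for the evolution of an order book. *Ann. Appl. Probab.* 28, 2018. arXiv:1605.01551.
14. S. R. S. Varadhan and R. J. Williams. Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.* 38, 1985.

## A Proof of Lemma 12

Rates and fractions of time below are long-run averages of expectations. The constants $c,C>0$ depend on the flow.

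Suppose the densities are bounded above and below, but $v=D(0)$. Then all but a vanishing fraction of the bid units trade. For small $z$, the bid units priced in $(z,2z]$ therefore trade at rate at least $cz$.

Ask units priced at most $2z$ arrive at rate at most $Cz$. Whenever one is present, the next order removes such a unit with probability at least $c$. So they are present for a fraction at most $Cz$ of the time, and bids in $(z,2z]$ trade on arrival at rate $O(z^2)$.

Every other trade of these bids needs an ask priced at most $2z$ to arrive while one of the best $q$ bid units lies in $(z,2z]$. Such an ask has probability at most $Cz$. So one of the best $q$ bid units lies in $(z,2z]$ for a fraction at least $c$ of the time, with $c$ independent of $z$. Summing over enough values $z=2^{-j}$ gives more than $q$, which is impossible. Hence $v<D(0)$, and symmetrically $v<S(1)$.

Now let the flow be regular. The functions $D$ and $S$ are continuous and strictly monotone, and $v\ge\mathbb EV_2/2>0$. So $x$ and $y$ are well defined and lie in $(0,1)$.

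Suppose $y\le x$, and take $p\in[y,x]$. Then $S(p)\ge v$ and $D(p)\ge v$. By Lemmas 3(c) and 8(b), the asks above $p$ and the bids below $p$ trade an expected quantity $O(\sqrt n)$ in $n$ steps.

On the other hand, at every time $A(p)=0$ or $B(p)=0$. Suppose $A(p)=0$ and fix $p'\in(p,1)$. An ask priced in $(p,p')$, followed by a bid priced above $p'$, forces some ask above $p$ to trade. The other case is symmetric. So such trades occur at a positive rate, a contradiction. Hence $x<y$. $\square$
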